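# The critical dimension for slope estimation in partially linear models with bounded curvature and a design comparable to the Gaussian

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G08, 62C20, 41A46.

*Key words and phrases.* Partially linear model, growing dimension, minimax lower bound, metric entropy.

**Abstract**

Samarov, Spokoiny and Vial estimate the slopes of a partially linear model at the root-$n$ rate when at most three regressors enter nonlinearly. This article determines how large the number $M$ of such regressors can be before a slope ceases to be estimable at all. The link function has a Hessian bounded in operator norm, and the errors are sub-Gaussian and independent of the regressors. The regressor of interest is bounded. The unknown design law is within constant factors of a product law under which the other regressors, at most $n^{1/3}$ in number, are Gaussian.

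Let $(\log n)^2\le M\le n^{1/20}$ and $\chi=M(\log M)^2/(\log n)^3$. No estimator has a worst-case error of smaller order than $\max(\chi^{1/3},\chi^{1/2})$. This bound is attained up to a constant if $M\ge(\log n)^3/(\log\log n)^4$, and up to a factor of order $(\log\log n)^{1/3}$ otherwise. Consistent estimation is therefore possible exactly when $M=o\big((\log n)^3/(\log\log n)^2\big)$. Throughout the range, the link function cannot be estimated consistently, and neither can the slope if the errors are only conditionally centred and sub-Gaussian.

## 1 Introduction

Suppose that $n$ independent observations follow the model

$$Y=\theta X+g(Z)+\varepsilon,\qquad g(z)=\vartheta^\top z+G(z_{\mathcal J}).\tag{1.1}$$

Here $X\in[-1,1]$, $Z\in\mathbb R^d$, and $\mathcal J$ is an unknown set of at most $M$ coordinates. The target is the slope $\theta$. The vector $\vartheta$, the link $G$ and the design law are nuisance parameters.

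Samarov, Spokoiny and Vial (2003), cited below as SSV, treat links with bounded second derivatives. Their structure adaptive method recovers the slopes with accuracy $n^{-1/2}$ for $M\le3$, without using smoothness of the design density. They single out the smallness of $M$ as their main restriction, and they leave heterogeneous noise as an open question. We ask how far the restriction on $M$ can be relaxed by any method, if slower rates are accepted.

We answer this for random designs that are comparable to a Gaussian law and have no further regularity. The assumptions are listed in Section 3.1 and include $(\log n)^2\le M\le n^{1/20}$. Put

$$L=\log n,\qquad a=\frac{\sqrt M\,\log M}{L},\qquad \chi=\frac{a^2}{L},\qquad \psi_n=\max(\chi^{1/3},\chi^{1/2}).\tag{1.2}$$

The minimax error is at least of order $\psi_n$. It has exactly this order for $M\ge L^3/(\log L)^4$, a range that contains the transition from consistency to inconsistency. For smaller $M$ our two bounds differ by a factor of order $(\log L)^{1/3}$. The critical sample size is

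$$n=\exp\big\{\Theta\big(M^{1/3}(\log M)^{2/3}\big)\big\}.$$

The usual analysis of (1.1), which goes back to Robinson (1988), bounds the bias by the product of the errors in estimating $g$ and $\boldsymbol E(X\mid Z)$. Here the second function has no regularity, and the first cannot be estimated with error of smaller order than $a$, which tends to infinity. Our estimator relies instead on the tails of the residuals and on the independence of the errors. With heterogeneous errors, the slope cannot be estimated consistently anywhere in our range.

For fixed dimension, lower bounds for related functionals are due to Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). The effect of rough designs on variance estimation is studied by Aronow and Lopatto (2026) and by Dobriban, Mukherjee, Robins and Wang (2026). Hu and Simchi-Levi (2026) express the risk for $\theta$ through the accuracy of black-box pilot estimators. Jin, Mackey and Syrgkanis (2025) obtain gains from independent noise in the equation for $X$, on which we assume no structure. Learning a shift from tails is the idea of identification at infinity; see Chamberlain (1986) and D'Haultfœuille and Maurel (2013).

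For growing dimension, Comminges and Dalalyan (2012) found a threshold of order $\log n$ for variable selection in Sobolev classes. The work closest to ours is Bizeul and Klartag (2025). They determine the $L_2$ entropy and the regression risk of Lipschitz functions under Gaussian measure, and we share their use of random polynomials for lower bounds.

The slope depends on how well $g$ can be approximated on sets of very small probability, which $L_2$ entropy does not describe. Two further ingredients handle this. The lower bound combines a random polynomial with a field of random spikes. The upper bound shows that the Gaussian law can be moved close to any rare set by a map that is nearly a polynomial of low degree (Proposition 6.1).

Section 2 describes the estimator, and Section 3 states its accuracy. Section 4 gives the lower bounds and the critical dimension. Section 5 discusses what remains open. All proofs are in the Appendix.

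## 2 Estimation procedure

### 2.1 Preliminaries

This subsection is heuristic. Given a pilot $h$ for $g$, consider $W=g(Z)-h(Z)+\varepsilon$. Conditioning on $X$ changes the law of $W$ by at most a constant factor, while an error in the slope shifts this law. Suppose that the tail of $W$ falls to $e^{-u}$ over a distance $B$. Then a shift much larger than $B/u$ changes the tail by more than the design can explain. A good pilot is therefore one whose error has a steep tail.

Two kinds of functions with bounded Hessian cannot be learned from $n$ observations.

(i) Random polynomials of degree about $L/\log M$. They have standard deviation about $a$ and reach the height $a\sqrt u$ with probability $e^{-u}$.

(ii) Spikes at random locations in about $L$ coordinates. They reach the height $u^2/L$ with probability $e^{-u}$.

If there are no other obstructions, then $B/u\approx a/\sqrt u+u/L$. The minimum over $u\le L$ is of order $\psi_n$.

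### 2.2 Two-step procedure

The procedure uses a finite family $\mathcal H$ of pilots, two numbers $u$ and $B$, and the grid $\Theta=n^{-1}\mathbb Z\cap[-n,n]$.

1. Choose $(\widetilde\theta,\widehat h)\in\Theta\times\mathcal H$ to minimize the number of indices $i$ with $|Y_i-\widetilde\theta X_i-\widehat h(Z_i)|>2B$.

2. Choose $\widehat\theta\in\Theta$ to minimize $\sum_i\ell\big(Y_i-\widehat\theta X_i-\widehat h(Z_i)\big)$, where

$$\ell(y)=\exp\{\lambda\min(|y|,4B)\},\qquad\lambda=u/(8B).$$

### 2.3 Choice of parameters

Let $K=\lfloor L/(10\log M)\rfloor$. Set $K_*=L$ if $M\ge L^3/(\log L)^4$, and $K_*=K$ otherwise. Define

$$t=\min\big\{(K_*/a^2)^{1/3},(K_*/a^2)^{1/2}\big\},\qquad u=\frac{K_*}{100\max(t,1)},\qquad B=\frac{C_1u}{t}.\tag{2.1}$$

The absolute constant $C_1$ and the family $\mathcal H$ are supplied by Proposition 3.1. Note that $t^2a^2=100u$.

## 3 Accuracy of estimation

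### 3.1 Assumptions

We write $\mu$ for the standard Gaussian law in any dimension. Fix $\kappa>1$ and a symmetric law $\pi$ on $[-1,1]$ with $\pi(|x|\ge1/2)\ge1/2$. The uniform laws on $[-1,1]$ and on $\{-1,1\}$ are examples.

**Assumption 1. (Link function)** The function $g$ has the form (1.1) with $|\mathcal J|\le M$, and $\nabla g$ is 1-Lipschitz. Moreover, $|g(0)|+|\nabla g(0)|\le n$ and $|\theta|\le n$.

**Assumption 2. (Errors)** The error $\varepsilon$ is independent of $(X,Z)$, and $\boldsymbol Ee^{\gamma\varepsilon}\le e^{\gamma^2/2}$ for all real $\gamma$.

**Assumption 3. (Design)** The density of $(X,Z)$ with respect to $\pi\otimes\mu$ takes values in $[1/\kappa,\kappa]$.

**Assumption 4. (Dimensions)** $L^2\le M\le n^{1/20}$ and $M\le d\le n^{1/3}$.

**Remark 3.1.** SSV bound the curvature of a rescaled link and condition on the design. We bound the curvature of $g$ itself and average over the design. The averaging is necessary. Under Assumption 4, the projections of the $Z_i$ on $M$ given coordinates are more than $\sqrt M$ apart with probability tending to one. Disjoint bumps of bounded curvature can then interpolate the numbers $X_i$. For such a fixed design, the slopes $0$ and $1$ can produce identical data.

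### 3.2 The pilot family

**Proposition 3.1.** *There is an absolute constant $C_1$ with the following property. Under Assumption 4 and for large $n$, there is a family $\mathcal H$ with $\log|\mathcal H|\le\sqrt n$ such that every $g$ satisfying Assumption 1 has some $h\in\mathcal H$ with*

$$\mu(|g-h|>B)\le6e^{-u}.$$

### 3.3 The final estimator

**Theorem 3.1.** *Let Assumptions 1–4 hold. There is a constant $C_\kappa$ such that, for $n\ge n_0(\kappa)$ and with probability at least $1-1/n$,*

$$|\widehat\theta-\theta|\le\begin{cases}C_\kappa\,\psi_n,&M\ge L^3/(\log L)^4,\\ C_\kappa\,\psi_n(\log L)^{1/3},&\text{otherwise.}\end{cases}$$

**Remark 3.2.** The procedure does not use $\mathcal J$, $\kappa$ or the error law. No lower bound on the nonlinearity of the variables in $\mathcal J$ is needed.

## 4 Limits of inference

### 4.1 A lower bound for the slope

**Theorem 4.1.** *Let Assumption 4 hold, and fix any error law satisfying Assumption 2. There is $c_\kappa>0$ with the following property. For every test of $\theta=0$ against $\theta=c_\kappa\psi_n$, the two worst-case error probabilities over Assumptions 1 and 3 have sum at least $1-o(1)$. Consequently,*

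$$\inf_{\widehat\theta}\ \sup\ \boldsymbol P\big(|\widehat\theta-\theta|\ge c_\kappa\psi_n/2\big)\ge1/2-o(1).$$

*This holds even if $\mathcal J$ is known.*

**Remark 4.1.** The theorem covers $\varepsilon\equiv0$ and any fixed $\kappa>1$. Lemma 6.5 also shows that, for a suitable random $g$, the value $g(Z)$ at a new design point is asymptotically independent of $Z$ and of the sample. Its law is asymptotically Gaussian with standard deviation of order $a$. Hence $g$ cannot be estimated with error $o(a)$.

### 4.2 The critical dimension

**Corollary 4.1.** *Under Assumptions 1–4, a uniformly consistent estimator of $\theta$ exists if and only if*

$$M=o\big((\log n)^3/(\log\log n)^2\big).$$

*If $\log n\sim\gamma M^{1/3}(\log M)^{2/3}$ for a fixed $\gamma\ge1$, the minimax error is of order $1/\gamma$, with constants depending only on $\kappa$.*

Indeed, the displayed condition is equivalent to $\chi\to0$. In the second case of Theorem 3.1 we have $\chi\le9/(\log L)^2$, so that bound also tends to zero. For the last statement, $\chi\to\gamma^{-3}$ and the first case applies. The same boundary governs testing the significance of a linear regressor, the problem raised in Remark 4.4 of SSV.

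### 4.3 Heterogeneous noise

**Theorem 4.2.** *Keep Assumptions 1, 3 and 4, and replace Assumption 2 by $\boldsymbol E(e^{\gamma\varepsilon}\mid X,Z)\le e^{\gamma^2/2}$ for all real $\gamma$. Then, for some $c_\kappa>0$,*

$$\inf_{\widehat\theta}\ \sup\ \boldsymbol P\big(|\widehat\theta-\theta|\ge c_\kappa\big)\ge1/2-o(1).$$

## 5 Conclusion and outlook

Under Assumptions 1–4, the slope remains estimable well beyond the dimension at which the regression function is lost. The largest admissible dimension is determined up to a constant factor.

**The remaining factor.** For $M<L^3/(\log L)^4$ we have not removed the factor $(\log\log n)^{1/3}$. The obstacle is the factor $e^{Ct}$ in Proposition 6.1.

**Other designs.** The constant $\kappa$ does not grow with the dimension, and the proofs use the Gaussian reference law. We make no claim for other reference laws or for $M<L^2$.

**Computation.** The family $\mathcal H$ is very large. The procedure shows what accuracy is attainable and is not meant as a practical algorithm.

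## 6 Appendix

Throughout, $c$ and $C$ are positive absolute constants, and $n$ is sufficiently large. Assumption 4 gives $a\to\infty$, $u\to\infty$ and $u\le L/100$.

The Frobenius norm is $|\cdot|_F$. The $L_2$ norm is $\|\cdot\|$, with Euclidean or Frobenius norms inside, and it refers to $\mu$ for functions. The space of polynomials of degree at most $k$ is $\mathcal P_k$, and $\Pi_k$ is the orthogonal projection on it. The letter $\xi$ denotes a standard Gaussian vector.

### 6.1 Gaussian tools

The Ornstein–Uhlenbeck semigroup is $T_sf(z)=\boldsymbol Ef(e^{-s}z+\sqrt\tau\,\xi)$, where $\tau=1-e^{-2s}$. It multiplies the Hermite component of degree $k$ by $e^{-ks}$. The Hermite expansion also gives

$$\|f-\Pi_kf\|^2\le\|\nabla f\|^2/k,\qquad\|f-\Pi_kf\|^2\le\|\nabla^2f\|^2/k^2.\tag{6.1}$$

Let $U$ be a $\Lambda$-Lipschitz function of $\xi$, or of a Brownian path with respect to the Cameron–Martin norm. Then $\boldsymbol Ee^{\gamma(U-\boldsymbol EU)}\le e^{\gamma^2\Lambda^2/2}$; see Ledoux (2001). Averaging over a Gaussian $\gamma$ yields

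$$\boldsymbol Ee^{\beta U^2}\le\sqrt2\,e^{2\beta(\boldsymbol EU)^2}\qquad\text{for }0\le8\beta\Lambda^2\le1.\tag{6.2}$$

For a 1-Lipschitz $f$, the rotation argument of Pisier (1986), run over the angle $\arccos e^{-s}\le\sqrt{2s}$, gives

$$\int e^{\gamma(f-T_sf)}\,d\mu\le e^{\gamma^2s}.\tag{6.3}$$

Integration by parts gives $\nabla^2T_sf(z)=e^{-2s}\tau^{-1/2}\boldsymbol E[\nabla f(e^{-s}z+\sqrt\tau\,\xi)\,\xi^\top]$. By Bessel's inequality,

$$\begin{aligned}&|\nabla^2T_sf|_F\le s^{-1/2}&&\text{if $f$ is 1-Lipschitz},\\&|\nabla^2T_sf|_F\ \text{ is }2\tau^{-1/2}\text{-Lipschitz}&&\text{if $\nabla f$ is 2-Lipschitz}.\end{aligned}\tag{6.4}$$

**Lemma 6.1** (Lasry and Lions, 1986). *Let $f$ be $\Lambda$-Lipschitz and $h>0$. The function*

$$f_h(x)=\sup_y\inf_z\Big\{f(z)+\frac{|z-y|^2}{4h}-\frac{|y-x|^2}{2h}\Big\}$$

*is $\Lambda$-Lipschitz, has a $1/h$-Lipschitz gradient, and satisfies $|f_h-f|\le\Lambda^2h$.*

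The optimal points satisfy $|y-x|\le\Lambda h$ and $|z-y|\le2\Lambda h$. Thus $f_h(x)$ depends only on the values of $f$ within distance $3\Lambda h$ of $x$. In particular, $f$ need not be bounded.

**Lemma 6.2.** *Let $\nabla D$ be 2-Lipschitz and $t>0$. Define $s\in(0,\infty]$ by $\tau=1-e^{-2s}=\min(1,t^{-2})$. For $y,y'\ge0$,*

$$\mu(|D|>y+y')\le\mu(|T_sD|>y')+3\exp\big(t^2\|D\|^2/32-ty/8\big).$$

*Proof.* Let $(b_r)$ be a Brownian motion and $m_r=\boldsymbol E[\nabla D(b_1)\mid b_r]$. Itô's formula gives

$$I:=D(b_1)-\boldsymbol E[D(b_1)\mid b_{1-\tau}]=\int_{1-\tau}^1m_r^\top db_r.$$

The conditional expectation has the law of $T_sD$ under $\mu$. The variable $U=(\int_{1-\tau}^1|m_r|^2dr)^{1/2}$ is a $2\sqrt\tau$-Lipschitz function of the path, and $\boldsymbol EU^2\le\|D\|^2$.

For $\gamma=\pm t/8$, the Cauchy–Schwarz inequality, the exponential supermartingale and (6.2) give

$$\boldsymbol Ee^{\gamma I}\le\big(\boldsymbol Ee^{2\gamma^2U^2}\big)^{1/2}\le2^{1/4}e^{2\gamma^2\|D\|^2}.$$

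Markov's inequality completes the proof. □

### 6.2 Reaching a rare set

In this subsection $t,u\ge1$ are arbitrary and $w=\sqrt{u/t}$. Let $A\subset\mathbb R^M$ be closed with $\mu(A)\ge e^{-u}$, and put $\phi=\operatorname{dist}(\cdot,A)$.

**Lemma 6.3.** *There is a smooth probability density $\omega=e^F$ with respect to $\mu$ such that $\nabla F$ is $t$-Lipschitz and*

$$|\nabla F|\le\sqrt{tu},\qquad|\nabla^2F|_F\le t\sqrt u,\qquad\omega\le2e^{7u},\qquad\int\phi^2\omega\,d\mu\le Cw^2.$$

*Proof.* Let $\phi_w$ be given by Lemma 6.1 with $h=w$. Put $\phi^*=T_{1/t}\phi_w$ and take $\omega$ proportional to $\exp(-\sqrt{tu}\,\phi^*)$. The bounds on the derivatives follow from Lemma 6.1 and (6.4).

By (6.3), $\mu(\phi^*-\phi_w>4w)\le e^{-4u}$. Hence $\phi^*\le5w$ on a part of $A$ of measure at least $e^{-u}/2$. Since $\sqrt{tu}\,w=u$, the normalizing constant is at least $e^{-6u}/2$. As $\phi^*\ge-w$, we get $\omega\le2e^{7u}$.

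Using (6.3) again,

$$\int e^{\sqrt{tu}\,\phi}\omega\,d\mu\le2e^{7u}\int e^{\sqrt{tu}(\phi_w-\phi^*)}d\mu\le2e^{8u}.$$

This implies the last claim, because $1/\sqrt{tu}\le w$. □

**Proposition 6.1.** *Suppose that $tu\le M$, and let $N=M(M^2+1)$. There is an $M\times N$ matrix $O$, depending only on $M$, with $OO^\top=I$. There is also a smooth map $\Psi(\xi)=O\xi+V(\xi)$ such that*

*(i) $|V|\le\sqrt{tu}$ and $|\nabla V|_F\le e^{Ct}\sqrt u$ everywhere;*

*(ii) the law of $\Psi(\xi)$ has a density with respect to $\mu$ of $L_2$ norm at most $e^{tu}$;*

*(iii) $\boldsymbol E\phi(\Psi(\xi))^2\le Cw^2+e^{Ct}/M$.*

The proof writes $\nu=\omega\mu$ approximately as a mixture of laws of this form. Decompositions into simple components are in the spirit of Eldan (2018). Ours uses the Hamiltonian flow of Duane, Kennedy, Pendleton and Roweth (1987).

*Proof.* Take $F$ from Lemma 6.3. Solve $\ddot q=-q+\nabla F(q)$ with $q(0)=y_0$ and $\dot q(0)=\xi_0$. The flow preserves volume and energy, so it preserves $\nu\otimes\mu$. Variation of constants gives

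$$Q_0:=q(\pi/2)=\xi_0+V_0,\qquad V_0=\int_0^{\pi/2}\cos r\,\nabla F(q(r))\,dr.$$

At this time the starting point $y_0$ has disappeared from the linear part. Let $J=M^2$ and $h=1/J$. With independent standard Gaussian vectors $\xi_j$, define

$$Q_j=e^{-h}Q_{j-1}+(1-e^{-h})\nabla F(Q_{j-1})+\sqrt{1-e^{-2h}}\,\xi_j,\qquad 1\le j\le J.$$

For fixed $y_0$, put $\xi=(\xi_0,\dots,\xi_J)$ and $\Psi=Q_J$. Then $\Psi=O\xi+V$, where

$$O\xi=e^{-1}\xi_0+\sqrt{1-e^{-2h}}\sum_je^{-(J-j)h}\xi_j,\qquad V=e^{-1}V_0+(1-e^{-h})\sum_je^{-(J-j)h}\nabla F(Q_{j-1}).$$

The vector $O\xi$ is standard Gaussian. By Gronwall's inequality, all $q(r)$ and $Q_j$ are $e^{Ct}$-Lipschitz functions of $\xi$. The vector $V$ is a convex combination of the values of $\nabla F$ at these points. This proves (i).

Next, $\Psi=O\xi'$ with $\xi_0'=\xi_0$ and $\xi_j'=\xi_j+v_j$, where

$$v_j=\frac{1-e^{-h}}{\sqrt{1-e^{-2h}}}\Big(\nabla F(Q_{j-1})+\frac{V_0}{e-1}\Big).$$

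The shift $v_j$ is determined by $\xi_0',\dots,\xi_{j-1}'$, and $|v_j|^2\le2htu$. Integrating out one block at a time shows that the density of $\xi'$ with respect to $\mu$ has second moment at most $e^{2tu}$. Jensen's inequality gives (ii).

Finally, draw $y_0$ from $\nu$, so that $Q_0$ has law $\nu$. The diffusion

$$d\overline Q_r=\big(-\overline Q_r+\nabla F(\overline Q_r)\big)dr+\sqrt2\,db_r,\qquad\overline Q_0=Q_0,$$

is stationary with law $\nu$. Since $\|Q_0\|\le2\sqrt M$, its increments over a time at most $h$ have $L_2$ norm at most $C\sqrt{Mh}$. Let $\xi_j$ be the normalized integral of $e^{-(jh-r)}db_r$ over the $j$th step. Then $\epsilon_j=\|Q_j-\overline Q_{jh}\|$ satisfies

$$\epsilon_j\le(1+th)\epsilon_{j-1}+Cth\sqrt{Mh}.$$

Thus $\epsilon_J\le Cte^t/\sqrt M$. By Lemma 6.3, (iii) holds on average over $y_0$, and hence for some $y_0$. □

### 6.3 Proof of Proposition 3.1

Let $\mathcal G$ consist of the functions on $\mathbb R^M$ that have a 1-Lipschitz gradient and are orthogonal to $\mathcal P_1$. By (6.1), $\|G\|^2\le M$ on $\mathcal G$.

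A *test* is a linear functional on $L_2(\mu)$ of norm at most $n^{1/20}$. The next lemma is an elementary form of the dual Sudakov inequality of Pajor and Tomczak-Jaegermann (1986).

**Lemma 6.4.** *Given at most $\exp(n^{1/5})$ tests, there is $\mathcal N\subset\mathcal G$ with $\log|\mathcal N|\le8n^{9/20}$ and the following property. Every $G\in\mathcal G$ has some $G^\circ\in\mathcal N$ such that all the tests are at most $n^{-1/20}$ in absolute value at $G-G^\circ$.*

*Proof.* Divide the tests by $n^{1/20}$ and represent them by vectors $v$ with $\|v\|\le1$. Put $\eta=n^{-1/10}$ and start from the residual $r=G$. While some $v$ has $|\langle r,v\rangle|>\eta/2$, subtract $\pm\eta v/2$ from $r$, with the sign of $\langle r,v\rangle$.

Each step lowers $\|r\|^2$ by at least $\eta^2/4$, so there are at most $4M/\eta^2\le4n^{1/4}$ steps. Two functions with the same sequence of steps differ by at most $\eta$ on every $v$. Choose one function for each sequence that occurs. □

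Take $t,u$ from (2.1) and $s$ from Lemma 6.2. Write

$$D=G-G^\circ,\qquad R=T_sD,\qquad w=\sqrt{u/t}.$$

We specify tests, depending only on $n$ and $M$, which ensure that

$$\|D\|\le Ca,\qquad\mu(|R|>Cw^2)\le2e^{-u}.\tag{6.5}$$

**Step 1. Polynomial tests.** We have $\dim\mathcal P_K\le(M+1)^K\le n^{1/9}$. Include the inner products with the elements of a $1/2$-net of the unit sphere of $\mathcal P_K$. Then $\|\Pi_KD\|\le2n^{-1/20}$, and (6.1) gives $\|D\|^2\le1+4M/K^2\le Ca^2$.

If $t\le1$, then $R=\int D\,d\mu=0$, and (6.5) is proved. Assume from now on that $t>1$. Then $M\le L^3$ and $w^2=ta^2/100\to\infty$. If $K_*=L$, we have $t^3=1/\chi\le(\log L)^2$. For both values of $K_*$, therefore, $t^3\le K$.

Since $2s\ge t^{-2}$, the Hermite expansion shows that the operator $D\mapsto\nabla R$ has norm at most $t$. It also shows that

$$\max(\|\nabla R\|^2,\|\nabla^2R\|^2)\le K^2\|\Pi_KD\|^2+K^2e^{-K/t^2}\|D\|^2\le1.\tag{6.6}$$

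Moreover, $\nabla R$ is 2-Lipschitz, and $|\nabla^2R|_F$ is $2t$-Lipschitz by (6.4).

Suppose that $A=\{R\ge y\}$ has measure at least $e^{-u}$, and let $\phi=\operatorname{dist}(\cdot,A)$. Taylor's formula gives

$$y\le R(z)+|\nabla R(z)|\,\phi(z)+\phi(z)^2\qquad\text{for all }z.\tag{6.7}$$

We shall deduce $y\le Cw^2$. The same argument applies to $-R$, which gives (6.5).

**Step 2. The case $K_*=K$.** Here $tu=K/100$. Consider all smooth probability densities $\omega\le2e^{7u}$ with $|\nabla\log\omega|\le\sqrt{tu}$. By (6.1), $\sqrt\omega$ is within $1/20$ of the unit ball of $\mathcal P_K$. Partition this ball into $e^{C\dim\mathcal P_K}$ cells of diameter $1/10$, and choose one density for each cell containing some $\Pi_K\sqrt\omega$. Every density under consideration is within $1/4$ of a chosen one in total variation.

For each chosen $\omega$, include the tests

$$D\mapsto\langle R\sqrt\omega,p\rangle,\qquad D\mapsto\langle\nabla R\sqrt\omega,p\rangle.$$

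Here $p$ runs through $1/2$-nets of the unit spheres of $\mathcal P_K$ and $\mathcal P_K^M$, respectively. These functionals have norm at most $2te^{4u}=n^{o(1)}$, and the logarithm of their number is at most $CMn^{1/9}$. So Lemma 6.4 applies.

For $f=R$ or $f=\nabla R$, inequality (6.1) gives

$$\|f\sqrt\omega\|^2\le\|\Pi_K(f\sqrt\omega)\|^2+\frac2K\|\sqrt\omega\,\nabla f\|^2+\frac{tu}{2K}\|f\sqrt\omega\|^2.$$

For a chosen $\omega$, it follows that $\|f\sqrt\omega\|^2\le1+4\|\sqrt\omega\,\nabla f\|^2/K$.

Apply (6.2) to $|\nabla^2R|_F$ with $\beta=1/(32t^2)$. Together with (6.6), the bound $\omega\le2e^{7u}$ and Jensen's inequality, this gives $\|\sqrt\omega\,\nabla^2R\|^2\le Ct^2u$. As $t^3\le K$, we conclude that

$$\|\sqrt\omega\,\nabla R\|+\|\sqrt\omega\,R\|\le Cw.\tag{6.8}$$

Take a chosen density within $1/4$ of the density of Lemma 6.3. Under it, Markov's inequality gives $\phi\le Cw$ with probability at least $1/2$. By (6.8), $|R|+|\nabla R|\le Cw$ with probability at least $3/4$. At a point where both hold, (6.7) yields $y\le Cw^2$.

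**Step 3. The case $K_*=L$.** Here $tu=L/100$ and $e^{Ct}=L^{o(1)}$. Let $k=\lceil\sqrt L\rceil$, so that $e^{Ct}\sqrt{u/k}=o(w)$. The polynomial maps $\mathbb R^N\to\mathbb R^M$ of degree at most $k$ form a space of dimension $n^{o(1)}$. Let $\mathcal Q$ be a 1-net of its $L_2$ ball of radius $L$, with $\log|\mathcal Q|=n^{o(1)}$.

Call a smooth map $\Psi=O\xi+V$ *admissible* if it satisfies (i) and (ii) of Proposition 6.1. For each $p\in\mathcal Q$, choose an admissible map with $\|\Pi_kV-p\|\le1$, if one exists. By (6.1), every admissible map is within $w$ of a chosen one in $L_2$.

Let $[v]$ be the nearest point to $v$ in the Euclidean ball of radius $L$. For each chosen $\Psi$ and each $p\in\mathcal Q$, include the tests

$$D\mapsto\boldsymbol ER(\Psi),\qquad D\mapsto\boldsymbol E\,\nabla R(\Psi)^\top[p(\xi)].$$

By (ii), their norms are at most $Lt\,n^{1/100}$. The logarithm of their number is $n^{o(1)}$, so Lemma 6.4 applies.

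Fix a chosen $\Psi$ and put $f=\nabla R\circ\Psi$. By (i),

$$|f|\le|\nabla R(O\xi)|+2\sqrt{tu},\qquad|\nabla f|_F\le|\nabla^2R(O\xi)|_F+2t\sqrt{tu}+2|\nabla V|_F.$$

By (6.6), these bounds give $\|f\|\le L$, $\|f-[f]\|\le1$ and $\|\nabla f\|\le e^{Ct}\sqrt u$. Hence (6.1) provides $p\in\mathcal Q$ with $\|f-[p]\|\le w$. The corresponding test gives $\|f\|^2\le1+w\|f\|$, so $\|f\|\le2w$. The first test gives $|\boldsymbol ER(\Psi)|\le1$.

By Proposition 6.1, some chosen $\Psi$ satisfies $\|\phi\circ\Psi\|\le Cw$. Put $z=\Psi(\xi)$ in (6.7) and take expectations. Again $y\le Cw^2$.

**Step 4. Conclusion.** We have proved (6.5). Since $t^2a^2=100u$, Lemma 6.2 gives $\mu(|D|>Cu/t)\le5e^{-u}$.

A function $g$ satisfying Assumption 1 is the sum of an affine function with coefficients at most $2n$ in absolute value and a function $G(z_{\mathcal J})$ with $G\in\mathcal G$. We may enlarge $\mathcal J$ so that $|\mathcal J|=M$. Round the affine coefficients to multiples of $1/n$. This changes $g$ by at most 1 outside a set of measure $e^{-u}$.

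Let $\mathcal H$ contain all sums of a rounded affine function and a function $G^\circ(z_{\mathcal J})$ with $G^\circ\in\mathcal N$. Then

$$\log|\mathcal H|\le(d+1)\log(5n^2)+M\log d+8n^{9/20}\le\sqrt n.\qquad\square$$

### 6.4 Proof of Theorem 3.1

The indicator in step 1 of the procedure and the loss $e^{-u/2}\ell$ take values in $[0,1]$. By Hoeffding's inequality, with probability at least $1-1/n$ their empirical means are within $n^{-1/5}$ of their expectations, uniformly over $\Theta\times\mathcal H$. We work on this event. Probabilities below refer to a new observation, and $\boldsymbol P_0$ corresponds to the design $\pi\otimes\mu$.

Take the pilot of Proposition 3.1 and the grid point $\theta^\circ$ nearest to $\theta$. Since $B=C_1a\sqrt u/10\ge1+\sqrt{2u}$, their residual exceeds $2B$ in absolute value with probability at most $8\kappa e^{-u}$. As $2n^{-1/5}\le e^{-u}$, the definition of $(\widetilde\theta,\widehat h)$ gives

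$$\boldsymbol P_0\big(|W+(\theta-\widetilde\theta)X|>2B\big)\le9\kappa^2e^{-u},\qquad W=g(Z)-\widehat h(Z)+\varepsilon.$$

Under $\boldsymbol P_0$, the variable $X$ is symmetric and independent of $W$. Hence $\boldsymbol P_0(|W|>2B)\le18\kappa^2e^{-u}$.

Put $r(\Delta)=\boldsymbol E_0\ell(W+\Delta X)\ge1$. Because $\ell\le e^{u/2}$, the event $|W|\le2B$ contributes at least half of $r(0)$. Given $W$, with probability at least $1/4$ we have $|W+\Delta X|\ge|W|+|\Delta|/2$. Therefore

$$r(\Delta)\ge\tfrac18\exp\{\lambda\min(|\Delta|/2,2B)\}\,r(0).$$

On the other hand, the definition of $\widehat\theta$ and Assumption 3 give

$$r(\theta-\widehat\theta)\le\kappa\{\kappa\,r(\theta-\theta^\circ)+1\}\le3\kappa^2r(0).$$

Since $2B\lambda=u/4\to\infty$, the last two displays imply

$$|\widehat\theta-\theta|\le2\lambda^{-1}\log(24\kappa^2)=16C_1\log(24\kappa^2)/t.$$

If $K_*=L$, then $1/t=\psi_n$. Otherwise $K/a^2\to\infty$, and $1/t=(\chi L/K)^{1/3}\le C\psi_n(\log L)^{1/3}$. □

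### 6.5 Link functions that look like noise

For the lower bounds, $\mathcal J=\{1,\dots,M\}$. The other coordinates are independent Gaussian variables and are omitted from the notation. Let $n'=\lceil2\kappa n\rceil$.

We say that a random function $g$ *imitates* a density $\rho$ if it satisfies Assumption 1 and has the following property. For independent $Z_j\sim\mu$, the joint law of $(Z_j,g(Z_j))_{j\le n'}$ is within $o(1)$ of $(\mu\otimes\rho)^{\otimes n'}$ in total variation.

**Lemma 6.5.** *There is $c_1>0$ such that, for $0<a_0\le c_1a$, the density of $\mathcal N(0,a_0^2)$ is imitated by a function $g$ with a $1/2$-Lipschitz gradient and $|g(0)|+|\nabla g(0)|\le n/2$.*

*Proof.* Let $k=\lceil8L/\log M\rceil$. The inverse stereographic projection

$$\iota(x)=\frac{(2x,\,1-|x|^2)}{1+|x|^2}$$

maps $\mathbb R^M$ into the unit sphere. With a tensor $\Gamma$ of independent standard Gaussian entries, define

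$$H(z)=\big\langle\Gamma,\iota(z/\sqrt M)^{\otimes k}\big\rangle.$$

This is a pure spherical $k$-spin field of unit variance.

*Independence.* We have $|\langle\iota(x),\iota(x')\rangle|\le4|\langle x,x'\rangle|+|1-|x|^2|$. Bernstein's moment inequality shows that the squared correlation of the field at two independent Gaussian points has expectation at most

$$(Ck/M)^k\le M^{-k/2}\le n^{-4}.$$

Thus the conditional covariance matrix of $(H(Z_j))_{j\le n'}$ differs from the identity by $o_{\boldsymbol P}(1)$ in Frobenius norm. By Pinsker's inequality, $(Z_j,H(Z_j))_{j\le n'}$ is within $o(1)$ of a product Gaussian law.

*Curvature at a given point.* Put $\Phi(v)=\iota(v/\sqrt k)^{\otimes k}$. Its derivatives of orders $j\le3$ are bounded by an absolute constant. To see this, restrict $\iota$ to a line with unit speed, and let $\sigma(r,r')$ be the inner product of its values at $r$ and $r'$. The squared norm of the $j$th directional derivative of $\Phi$ equals $k^{-j}\partial_r^j\partial_{r'}^j\sigma^k$ on the diagonal. There $\sigma=1$, its first derivatives vanish, and the other derivatives involved are bounded. So at most $j$ of the $k$ factors are differentiated in any nonzero term, which proves the claim.

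Fix $v$. For $|e|\le1$ and $r>0$, let

$$\zeta(e,r)=r^{-2}\{\Phi(v+re)-\Phi(v)-r\nabla\Phi(v)e\}.$$

The derivative bounds give $|\zeta|\le C$, an operator norm at most $C$ for the derivative in $e$, and $|\partial_r\zeta|\le C\min(1,r^{-2})$. Hence $\zeta$ is $C$-Lipschitz in $(e,r/(1+r))$. The Sudakov–Fernique inequality and Gaussian concentration give $\sup|\langle\Gamma,\zeta\rangle|\le C\sqrt M$ with probability at least $1-e^{-M}$.

Rescaling, each fixed $z$ satisfies, with this probability,

$$|H(y)-H(z)-\nabla H(z)^\top(y-z)|\le\Lambda_0|y-z|^2\quad\text{for all }y,\qquad\Lambda_0=Ck/\sqrt M.\tag{6.9}$$

Let $\mathcal E$ be the set of points $z$ satisfying (6.9). As $M\ge L^2$, it contains the origin and all $Z_j$ with probability $1-o(1)$.

*Extension.* We use the convex envelope formula of Azagra, Le Gruyer and Mudarra (2018). Let

$$U(y)=\inf_{z\in\mathcal E}\{H(z)+\nabla H(z)^\top(y-z)+\Lambda_0|y-z|^2\},\qquad\widetilde H=\operatorname{conv}(U+\Lambda_0|\cdot|^2)-\Lambda_0|\cdot|^2.$$

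The second differences of $U+\Lambda_0|\cdot|^2$ with step $h$ are at most $4\Lambda_0|h|^2$. Translating convex combinations shows the same for its convex envelope. Hence $\nabla\widetilde H$ is $2\Lambda_0$-Lipschitz.

For $z\in\mathcal E$, the lower paraboloid in (6.9) lies below $H\le U$ and becomes affine when $\Lambda_0|\cdot|^2$ is added. So $\widetilde H$ lies between the two paraboloids of (6.9). It therefore agrees with $H$ at $z$ in value and gradient.

Take $g=a_0\widetilde H$, with $c_1$ so small that $2a_0\Lambda_0\le1/2$. Replace $g$ by zero if $0\notin\mathcal E$ or if the required bound at the origin fails. This event has probability $o(1)$. □

**Lemma 6.6.** *Let $m=\lceil4L\rceil$. There are a number $\delta\ge c\psi_n$ and an imitated positive density $\rho$ such that*

$$|(\log\rho)'(y)|\le5/\delta\quad\text{for }|y|\le\delta m,\qquad\int_{|y|>\delta(m-2)}\rho(y)\,dy\le Cn^{-2}.$$

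*Proof.* If $\chi>1$, use Lemma 6.5 with $a_0=c_1a$ and put $\delta=a_0/\sqrt m$. Suppose now that $\chi\le1$. Let $\delta=c_2\chi^{1/3}$, where $c_2$ is a small absolute constant.

*The spikes.* Put $r_0=\sqrt m/20$. In the space of the first $m$ coordinates, take a homogeneous Poisson process with on average one point in a ball of radius $r_0$. Let $r(z)$ be the distance from $z$ to this process, and define

$$E(z)=\min\{m,\ m\log_+(r_0/r(z))\}.$$

The field $E$ is stationary and $C\sqrt m$-Lipschitz. Its value at a point satisfies

$$\boldsymbol P(E=0)=1/e,\qquad\boldsymbol P(E\ge y)=1-\exp(-e^{-y})\quad\text{for }0<y\le m.\tag{6.10}$$

Let $E'$ be an independent copy of $E$. Apply Lemma 6.1 with $h=2$ to $\delta(E-E')$, and call the result $S$. Then $S$ is stationary, $\nabla S$ is $1/2$-Lipschitz, and

$$|S-\delta(E-E')|\le\delta\beta,\qquad\beta=C\delta m.$$

For small $c_2$ we have $\beta\le m/4$, and $S(z)$ depends only on the Poisson points within $2r_0$ of $z$. Also $\beta\ge cL^{2/3}$, because $a\ge1$.

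Two independent Gaussian points of $\mathbb R^m$ are within $4r_0$ of each other with probability at most $(e/50)^{m/2}\le n^{-4}$. So, outside an event of probability $o(1)$ for the $Z_j$, the values $S(Z_j)$ are conditionally independent with a common law that does not depend on the $Z_j$.

Put $a_0=\delta\sqrt\beta$. Then $a_0^2=C\delta^3m\le c_1^2a^2$ for small $c_2$. Add $S$ to an independent function from Lemma 6.5. The sum imitates the density $\rho$ of

$$W=a_0\eta+S,$$

where $\eta$ is standard normal and $S$ now denotes one value of the field.

*The score of $\rho$.* By (6.10), $\boldsymbol Ee^{|S|/\delta}\le2(m+1)e^\beta$. The inequality $x^2/(4a_0^2)\ge|x|/\delta-\beta$ then gives

$$\boldsymbol E\exp\{-(y-S)^2/(4a_0^2)\}\le2(m+1)e^{-|y|/\delta+2\beta}.$$

Let $|y|\le\delta m$. By (6.10), $|y-\delta(E-E')|\le\delta$ with probability at least $ce^{-|y|/\delta}$. On this event $|y-S|\le2\delta\beta$, so

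$$\boldsymbol E\exp\{-(y-S)^2/(2a_0^2)\}\ge ce^{-|y|/\delta-2\beta}.$$

The ratio of these two expectations equals $\boldsymbol E(e^{\eta^2/4}\mid W=y)$, which is therefore at most $e^{5\beta}$. By Jensen's inequality,

$$|(\log\rho)'(y)|=a_0^{-1}|\boldsymbol E(\eta\mid W=y)|\le\sqrt{20\beta}/a_0\le5/\delta.$$

Finally,

$$\boldsymbol P(|W|>\delta(m-2))\le e^{2-m}\boldsymbol Ee^{|W|/\delta}\le Cm\,e^{-m+3\beta/2}\le Cn^{-2}.\qquad\square$$

**Lemma 6.7.** *Let $g$ imitate $\rho$, and let $q(x,y)$ take values in $[\kappa^{-1/2},\kappa^{1/2}]$. Given $g$, draw the design from the density proportional to $q(x,g(z))$ with respect to $\pi\otimes\mu$. Then Assumption 3 holds.*

*Moreover, $(X_i,Z_i,g(Z_i))_{i\le n}$ is within $o(1)$ in total variation of $n$ independent copies of $(X,Z,W)$. Here $Z\sim\mu$ is independent of $(X,W)$, whose law is proportional to $q(x,y)\rho(y)\,\pi(dx)\,dy$.*

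*Proof.* The normalizing constant lies in $[\kappa^{-1/2},\kappa^{1/2}]$, which gives Assumption 3.

Draw $n'$ proposals from $\pi\otimes\mu$. Accept each with probability $\kappa^{-1/2}q(X_j,g(Z_j))\ge1/\kappa$, and keep the first $n$ accepted ones. There are enough of them with probability $1-o(1)$, uniformly in $g$.

This sampling scheme uses $g$ only through $(Z_j,g(Z_j))_{j\le n'}$. Replacing the values $g(Z_j)$ by independent draws from $\rho$ changes the law of the output by $o(1)$. □

### 6.6 Proof of Theorem 4.1

Take $g$, $\rho$ and $\delta$ from Lemma 6.6. Choose $c_\kappa$ so small that $\theta_1=c_\kappa\psi_n$ is at most $\delta\min\{1,(\log\kappa)/10\}$. Define

$$q(x,y)=\begin{cases}\rho(y-\theta_1x)/\rho(y),&|y|\le\delta(m-1),\\1,&\text{otherwise.}\end{cases}$$

By Lemma 6.6, $q$ takes values in $[\kappa^{-1/2},\kappa^{1/2}]$.

Consider two priors, both using the random link $g$. Under the first, the slope is zero and the design density is proportional to $q(x,g(z))$. Under the second, the slope is $\theta_1$ and the design is $\pi\otimes\mu$.

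By Lemma 6.7, up to $o(1)$ in total variation both samples consist of independent observations in which $Z\sim\mu$ is independent of $(X,Y-\varepsilon)$. The density of this pair is proportional to $q(x,y)\rho(y)$ under the first prior and equals $\rho(y-\theta_1x)$ under the second. These two functions coincide for $|y|\le\delta(m-1)$, and each has mass $O(n^{-2})$ elsewhere.

The two laws of the sample are therefore at distance $o(1)$. Adding the errors does not increase this distance. The claim for tests follows, and comparing an estimator with $\theta_1/2$ gives the claim for estimators. □

### 6.7 Proof of Theorem 4.2

Apply Lemma 6.5 with a small absolute constant $a_0$, which is allowed because $a\to\infty$. Let $\rho$ be the density of $\mathcal N(0,a_0^2)$, and put

$$q(x,y)=1+\gamma x\operatorname{sign}y,\qquad\gamma=1-\kappa^{-1/2}.$$

Let $\zeta$ have the conditional density $q(x,\cdot)\rho$ given $X=x$. Its conditional mean is $\theta_1x$, where $\theta_1=\gamma a_0\sqrt{2/\pi}$.

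Under the first prior, the slope is zero, the design density is proportional to $q(x,g(z))$, and $\varepsilon\sim\mathcal N(0,a_0^2)$. Under the second, the slope is $\theta_1$, the design is $\pi\otimes\mu$, and $\varepsilon=\zeta-\theta_1X$. Since $q\le2$, both error laws satisfy the condition of the theorem when $a_0$ is small.

By Lemma 6.7, both samples are within $o(1)$ of the same product law. Under that law, $(X,Z)\sim\pi\otimes\mu$, and $Y$ is the sum of $\zeta$ and an independent $\mathcal N(0,a_0^2)$ variable. The theorem follows with $c_\kappa=\theta_1/2$. □
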